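# On the Regularity of Perturbations in the Stability of Sets Defined by Equalities and Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set defined by finitely many equalities and inequalities is 2-stable at a point if each perturbation of size $\epsilon$ leaves a feasible point within distance $O(\epsilon^{1/2})$. We ask whether, for polynomial data, this property depends on the regularity of the perturbations. It does: for every $l\ge2$, some polynomial system is 2-stable for $C^{l+1}$ perturbations and not for $C^l$ ones. We also construct a one-parameter family of homogeneous quadratic systems, each of which is made infeasible by a $C^\infty$ perturbation. A member of the family is 2-stable for analytic perturbations if and only if a certain ratio of elliptic integrals is not the quotient of an even integer by an odd one. Consequently, the points at which a polynomial system is 2-stable for analytic perturbations need not form a semialgebraic set.

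**Key Words.** Stability analysis, degenerate constraints, analytic perturbations, quadratic mappings, quaternion algebras.

## 1. Introduction

Let $\bar x$ belong to

$$D=\{x\in\mathbb R^n;\ g(x)=0,\ h(x)\le0\},$$

where $g$ and $h$ take values in $\mathbb R^p$ and $\mathbb R^q$, and $h(\bar x)=0$. A perturbation is a family $(g^\epsilon,h^\epsilon)$, $\epsilon\ge0$, with $(g^0,h^0)=(g,h)$. It defines sets $D^\epsilon$. Bonnans and Launay (Ref. 1) call $D$ $k$-stable at $\bar x$ when

$$\operatorname{dist}(\bar x,D^\epsilon)=O(\epsilon^{1/k}) \tag{1}$$

for every perturbation of class $C^l$ in $(\epsilon,x)$. Their definition allows any $l\ge k$ for which the data are $C^l$.

In the cases that they settle, the choice of $l$ is immaterial, because their necessary conditions use only constant shifts of the constraints. For $k<2$, they recover the Mangasarian–Fromovitz condition, which characterizes 1-stability by a theorem of Robinson (Ref. 2). For $k=2$ and independent equality gradients, they obtain a second-order criterion.

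Does the class of perturbations ever matter? For polynomial data, one might expect that it does not. Within a finite-dimensional semialgebraic family of perturbations, analytic arcs detect loss of feasibility, and stability properties define semialgebraic sets. Such principles underlie tame optimization (Ref. 3). We show that, for the perturbations of Ref. 1, every additional derivative changes the notion of 2-stability. Moreover, analytic perturbations can miss a complete loss of feasibility, and whether they do is an arithmetic question.

Several earlier works are close to ours. Arutyunov and Zhukovskiy (Ref. 4) give surjective quadratic mappings whose surjectivity is unstable. Franek and Krčál (Ref. 5) treat continuous perturbations by homotopy theory. Coffman and Lebl (Ref. 6, Question 4.3) ask whether an inessential isolated zero can be removed by a smooth, analytic, or polynomial deformation. Our examples are cones with a nonisolated vertex, so they do not address that question.

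The arithmetic mechanism comes from algebraic geometry. Bochnak and Kucharz (Ref. 7) found that algebraic approximation on products of real elliptic curves depends on their periods. Colliot-Thélène (Ref. 8) related sums of squares to divisor classes on surfaces. The quaternion algebra that we use is of the type studied by Skorobogatov and Zarhin (Ref. 9). Our contribution is a constraint system for which every destabilizing analytic perturbation forces this algebra to split.

Section 2 states the results. Section 3 studies a quadratic mapping from $\mathbb R^8$ to $\mathbb R^5$, and Section 4 contains the arithmetic. Sections 5 and 6 treat analytic and finitely differentiable perturbations.

## 2. Concept of $(k,l)$-Stability

**Definition 2.1.** Let $l$ be a positive integer, $\infty$, or $\omega$, where $C^\omega$ means real analytic. The set $D$ is $(k,l)$-stable at $\bar x$ if (1) holds for every perturbation of class $C^l$ near $(0,\bar x)$. The constant in (1) may depend on the perturbation.

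We first observe that $C^\infty$ stability implies stability for some finite $l$, at the cost of the exponent. The argument is the curve construction familiar from Boman (Ref. 10).

**Theorem 2.1.** If $g,h$ are $C^\infty$ and $D$ is $(k,\infty)$-stable at $\bar x$, then $D$ is $(l,l)$-stable at $\bar x$ for some finite $l$.

**Proof.** For a compactly supported $C^\infty$ mapping $G$, let $d(G)$ be the distance from $\bar x$ to the set defined by $(g,h)+G$. We claim that, for some $j$,

$$d(G)\le\|G\|_{C^j}^{1/j^2}\quad\text{whenever $\|G\|_{C^j}$ is small enough.}$$

Otherwise, choose successively $G_j$ violating this inequality, with $\epsilon_j=\|G_j\|_{C^j}^{1/(2j)}\le\epsilon_{j-1}/4$. Let $\chi$ be smooth and supported in $(1/2,3/2)$, with $\chi(1)=1$. The terms of $\sum_j\chi(\epsilon/\epsilon_j)G_j(x)$ have disjoint supports, and their derivatives of a fixed order $m$ are $O(\epsilon_j^{2j-m})$. The sum therefore defines a $C^\infty$ perturbation. At $\epsilon_j$ the distance exceeds $\epsilon_j^{2/j}$, which contradicts (1).

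By approximation and compactness, the claim extends to $G$ of class $C^j$. After a cutoff near $\bar x$, a $C^{j+1}$ perturbation changes the data by $O(\epsilon)$ in the $C^j$ norm. Take $l=\max(j^2,j+1)$. □

We now define the examples. Given scalars $s_1,s_2,\theta$, let $H=(s_1,s_2)$ be the quaternion algebra with basis $1,I,J,IJ$, where $I^2=s_1$, $J^2=s_2$, and $IJ=-JI$. Conjugation is denoted by a bar. The norm is

$$N(z)=z\bar z=z_0^2-s_1z_1^2-s_2z_2^2+s_1s_2z_3^2.$$

Let $W=H\oplus H$, and let $V$ be the five-dimensional space of pairs $c=(c',c_0)$, with $c'\in H$ and $c_0$ scalar. Define $Q:W\to V$ and a quadratic form $B$ on $V$ by

$$Q(w_1,w_2)=\big(2w_1\bar w_2,\ N(w_1)-\theta N(w_2)\big),\qquad B(c)=\theta N(c')+c_0^2 .$$

The mapping $Q$ is a form of the Hopf mapping, and

$$B(Q(w))=\big(N(w_1)+\theta N(w_2)\big)^2. \tag{2}$$

For a real parameter $a$, consider the following system in the real unknowns $s_1,s_2,t_1,t_2,\theta$, and $w\in\mathbb R^8$:

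$$t_1^2=s_1(s_1-1)(s_1-2),\qquad t_2^2=s_2(s_2+1)(s_2+a), \tag{3a}$$

$$Q(w)=0, \tag{3b}$$

$$(s_i-3)(s_i-4)\le0\ \ (i=1,2),\qquad \theta^2-1\le0,\qquad -\theta^2\le0. \tag{3c}$$

We make it quadratic in the usual way. Introduce an unknown for each monomial of degree $2$ to $5$, defined by an equation that expresses it as the product of two unknowns of lower degree. Substitute these unknowns in (3a) and (3b). Let $\xi$ be the vector of all the unknowns. The equations other than (3b) will be called *auxiliary*.

Finally, homogenize every constraint to degree two with one more variable $\tau$. This gives quadratic forms $g,h$ and a cone $D_a$. When $\tau\ne0$, we write $x=\tau(1,\xi)$, and $s_i,t_i,\theta,w$ denote components of $\xi$.

For $a>1$, put

$$\omega_1=\int_0^\infty\frac{ds}{\sqrt{s(s+1)(s+a)}},\qquad \omega_2=\int_{-1}^0\frac{ds}{\sqrt{-s(s+1)(s+a)}},\qquad r(a)=\frac{\omega_1}{\omega_2},$$

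$$\mathcal A=\{a>1;\ r(a)\text{ is the quotient of an even integer by an odd integer}\}.$$

As $a$ runs from $1$ to $\infty$, the quantity $\sqrt a\,\omega_1$ increases from $\pi$ to $\infty$, and $\sqrt a\,\omega_2$ decreases from $\infty$ to $\pi$. Thus $r$ is a homeomorphism onto $(0,\infty)$, and $\mathcal A$ is countable and dense in $(1,\infty)$. The substitutions $s=\tan^2\varphi$ and $s=-\sin^2\varphi$ give $r(2)=1$, so $2\notin\mathcal A$.

**Theorem 2.2.** Let $a>1$.

(i) There is a $C^\infty$ perturbation such that $D_a^\epsilon$ is empty for all small $\epsilon>0$.

(ii) If $a\in\mathcal A$, there is a polynomial perturbation with the same property.

(iii) If $a\notin\mathcal A$, then $D_a$ is $(2,\omega)$-stable at $0$.

In particular, the analogue of Theorem 2.1 for $(k,\omega)$-stability fails for $D_2$, which is defined by quadratic forms with integer coefficients.

**Corollary 2.1.** The set $S=\{(a,x);\ x\in D_a\}$ is defined by polynomials of degree at most three with integer coefficients. For $a>1$, it is $(2,\omega)$-stable at $(a,0)$ if and only if $a\notin\mathcal A$. Hence, its $(2,\omega)$-stable points form a set that is not semialgebraic, nor definable in any o-minimal structure.

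**Theorem 2.3.** Let $a>1$ with $a\notin\mathcal A$, and let $l\ge2$ be an integer. Fix a nonzero $e\in\mathbb R^5$, and add $\tau^{l+2}e$ to the five forms arising from (3b). The resulting polynomial system is $(2,l+1)$-stable at $0$, but not $(2,l)$-stable.

## 3. Some Results Concerning the Mapping $Q$

In this section, the scalars belong to a field of characteristic zero, and $s_1s_2\theta\neq0$. Recall that either $H$ is a division algebra, which means that $N$ has no nontrivial zero, or $H$ is *split*, that is, isomorphic to the algebra of $2\times2$ matrices (Ref. 11, Chapter III). It is split if $s_1$ is a square.

Suppose that $H$ is split. Then $N$ is the determinant and conjugation is the adjugate. Stack $w_1$ above $w_2$ to obtain a matrix with columns $u,v$ in a four-dimensional space $U$. With $p_{ij}=u_iv_j-u_jv_i$, we have

$$Q=\left(2\begin{pmatrix}p_{14}&-p_{13}\\p_{24}&-p_{23}\end{pmatrix},\ p_{12}-\theta p_{34}\right).$$

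Thus $V$ is the quotient of $\Lambda^2U$ by the line spanned by $\Omega=\theta e_1\wedge e_2+e_3\wedge e_4$. Denoting classes by brackets, we have $Q(u,v)=[u\wedge v]$.

Since $\Omega\wedge\Omega\ne0$, the nontrivial zeros of $Q$ are the matrices $(\alpha_1u,\alpha_2u)$ of rank one. At such a point, the range of $dQ$ is the three-dimensional space $[u\wedge U]$. Put $E_u=V/[u\wedge U]$.

For a linear mapping $L(u,v)=L_1u+L_2v$ from $W$ to $V$, let $\kappa_i(u)$ be the class of $L_iu$ in the plane $E_u$. We call $L$ *degenerate* if $\kappa_1(u)$ and $\kappa_2(u)$ are linearly dependent for every $u\ne0$. This amounts to polynomial identities in $u$.

Whether or not $H$ splits, we call $L$ a *translation term* if $L=dQ(w^0)$ for some $w^0\in W$. Such a $w^0$ is unique.

**Lemma 3.1.** Let $H$ be a division algebra over $F$, and let $F'=F(\sqrt{s_1})$. Let $L:W\to V$ be $F$-linear, degenerate over $F'$, and not a translation term. Then, over $F'$, the mapping $L$ is the sum of a translation term and a mapping $w\mapsto f(w)\hat c$. Here $f$ is a nonzero linear form and $\hat c$ is a nonzero vector with coordinates in $F$.

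**Proof.** Work over $F'$. The planes $E_u$ form a vector bundle on $\mathbb P^3$, a twist of the classical null correlation bundle, with resolution

$$0\to\mathcal O(-2)\to U\otimes\mathcal O(-1)\to V\otimes\mathcal O\to E\to0.$$

Line bundles on $\mathbb P^3$ have $H^1=H^2=0$, so every twist of this sequence is exact on global sections. Hence $E(j)$ has no nonzero section for $j<0$, and the sections of $E$ are the elements of $V$. Moreover, the sections $\kappa_1,\kappa_2$ of $E(1)$ both vanish exactly when $L$ is a translation term.

Consider the elements $z\in H$ for which $w\mapsto L(w_1z,w_2z)$ is a translation term. They form an $F$-subspace, whose formation commutes with extension of scalars. Over $F'$, it consists of the matrices that annihilate the column $(\kappa_1,\kappa_2)^t$. It is therefore a left ideal not containing $1$. Since $H$ is a division algebra, this ideal is zero. Thus $\kappa_1,\kappa_2$ are linearly independent over $F'$.

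Write $\kappa_1=f_1\kappa_0$, where $f_1$ is a form and the section $\kappa_0$ vanishes on no hypersurface. By degeneracy, $\kappa_2=f_2\kappa_0$ with $f_2$ rational. Since $f_2$ has no polar hypersurface, it is a form of the same degree as $f_1$. This degree is at most one by the first paragraph, and is not zero by the second. Hence $\kappa_0$ is given by a vector $\hat c$, and we take $f(u,v)=f_1(u)+f_2(v)$.

No nonzero section of $E$ vanishes on a hypersurface, so $L$ determines the line $F'\hat c$. This line is therefore invariant under the conjugation of $F'/F$, and contains a nonzero vector defined over $F$. □

We turn to real scalars. We say that a mapping has a *persistent zero* if, on some closed ball, every mapping close enough to it in the $C^1$ norm has a zero.

**Lemma 3.2.** Let $H$ be split over $\mathbb R$. The mapping $M=Q+L+c$ has a persistent zero in each of the following cases:

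(a) $L=0$ and $B(c)>0$;

(b) $L$ differs by a translation term from $w\mapsto f(w)\hat c$, with $f\ne0$ and $B(\hat c)>0$;

(c) $L$ is not degenerate.

**Proof.** A bivector $p$ is decomposable exactly when its Pfaffian vanishes. For $[p]=(c',c_0)$,

$$\operatorname{Pf}(p+\lambda\Omega)=(p_{12}+\theta\lambda)(p_{34}+\lambda)-N(c')/4 .$$

The discriminant of this polynomial in $\lambda$ is $B([p])$. Hence a class with $B>0$ has two decomposable representatives, whose difference is a nonzero multiple of $\Omega$. In a suitable basis of $U$, they are $e_1\wedge e_2$ and $-e_3\wedge e_4$. After linear changes of coordinates, we may thus suppose that a given vector with $B>0$ is $(0,1)$, and that

$$Q(w)=(w_1\bar w_2,\ \det w_1-\det w_2).$$

*Case (a).* Apply this reduction to $-c$. The point where $w_1$ is the identity matrix and $w_2=0$ is a zero of $M$, at which $dM$ is onto.

*Case (b).* Apply the reduction to $\hat c$, and move the origin to absorb the translation term. With new constants,

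$$M=\big(w_1\bar w_2+c',\ \det w_1-\det w_2+f(w_1,w_2)+c_0\big).$$

By symmetry, suppose that $f(\cdot,0)\ne0$. Choose a matrix $A$ of rank one with $\alpha=f(A,0)\neq0$, and a matrix $A'$ such that $\det(RA+\lambda A')=R\lambda$ identically.

Let $w_1=RA+\lambda A'$, where $R\ge1$ and $|\lambda+\alpha|\le|\alpha|/2$. Then $w_1^{-1}$ is bounded uniformly in $R$ and $\lambda$. The first four equations are regular in $w_2$ and determine a uniformly bounded $w_2(\lambda)$. The last component of $M$ becomes $R(\lambda+\alpha)+O(1)$. Fix $R$ so large that it has opposite signs at the two ends of the interval of $\lambda$. The curve $w_2(\lambda)$ and this change of sign survive small $C^1$ perturbations.

*Case (c).* Let $Z$ be the manifold of $4\times2$ matrices of rank one and unit norm. For $w\in Z$, let $\Pi_w$ be the orthogonal projection onto the orthogonal complement of the range of $dQ(w)$. We identify this complement with $E_u$.

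Let $G$ be $C^1$ close to $Q$ near $Z$. By the implicit function theorem, the equation $(\mathrm{Id}-\Pi_w)G(w+\nu)=0$ has a unique small solution $\nu(w)$ orthogonal to $\ker dQ(w)$. The section

$$\sigma_G(w)=\Pi_wG(w+\nu(w))$$

is continuous in $(w,G)$, and its zeros give zeros of $G$. For the rescaled mapping $G_R=R^{-2}M(R\,\cdot)$, we have $\nu=O(R^{-1})$, and therefore

$$\sigma_{G_R}(w)=R^{-1}\Pi_wLw+O(R^{-2}).$$

Choose a unit vector $u$ for which $\kappa_1(u),\kappa_2(u)$ are independent. Along the loop $\ell(\varphi)=(u\cos\varphi,u\sin\varphi)$, the plane $E_u$ is constant, and

$$\Pi_wLw=\kappa_1(u)\cos\varphi+\kappa_2(u)\sin\varphi .$$

For a fixed large $R$ and every $G$ close to $G_R$, the section $\sigma_G$ thus has winding number $\pm1$ along $\ell$.

Suppose that $\sigma_G$ has no zero. Choose $c_-\in V$ with $B(c_-)<0$. By (2), $c_-$ lies in none of the ranges of $dQ$ on $Z$. Hence $\Pi_wc_-$ is a second section without zeros, and it is constant along $\ell$. In each plane, take the axis of the reflection that exchanges the directions of the two sections. These axes form a real line bundle on $Z$. It is nonorientable along $\ell$, because the winding number is odd.

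On the other hand, $Z=(S^1\times S^3)/\pm1$. Let $u'$ be a unit vector orthogonal to $u$. Since $S^3$ is simply connected, $\ell$ is homotopic to the image of

$$\varphi\mapsto\big((\cos\varphi,\sin\varphi),\ u\cos\varphi+u'\sin\varphi\big),\qquad0\le\varphi\le2\pi.$$

This image is a loop traversed twice, along which every line bundle is orientable. The contradiction shows that $G$ has a zero. □

## 4. Some Results Concerning the Algebra $H$

Fix $a>1$. Equations (3a) define real elliptic curves $C_1$ and $C_2$. Let $X=C_1\times C_2$, and let $F_0=\mathbb R(X)$ be its function field. We regard $H=(s_1,s_2)$ as an algebra over $F_0$.

**Theorem 4.1.** The algebra $H$ splits over $F_0$ if and only if $a\in\mathcal A$.

We use three classical facts.

**(F1)** The Brauer class of $(f_1,f_2)$ is symmetric and bilinear in the square classes of $f_1,f_2$. It vanishes exactly when the algebra splits, and in particular when $f_1+f_2$ is a square or zero (Ref. 11, Chapter III).

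**(F2)** Let $\sqrt{f_1},\sqrt{f_2}$ define unramified double covers of a smooth complex projective variety, with classes $\chi_1,\chi_2$ in $H^1(\cdot,\mathbb Z/2)$. If $(f_1,f_2)$ splits over the function field, then $\chi_1\cup\chi_2$ is the reduction modulo $2$ of the first Chern class of a line bundle. This follows from the Kummer sequence and the injectivity of the Brauer group into that of the function field (Ref. 12, Chapters III and IV).

**(F3)** An Azumaya algebra over a regular domain that splits over the fraction field is the endomorphism algebra of a finitely generated projective module (Ref. 13).

**Proof of Theorem 4.1.** Uniformize the curves by means of $ds_i/2t_i$. The lattice of $C_2$ is $\Lambda_2=\mathbb Z\omega_1+\mathbb Zi\omega_2$. The curve $C_1$ is a translate of the curve with $a=2$, so its lattice is $\Lambda_1=\mathbb Z\omega_0+\mathbb Zi\omega_0$ for some $\omega_0>0$.

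On either curve, let $\alpha_1>\alpha_2>\alpha_3$ be the roots of the cubic. Each $\sqrt{s-\alpha_j}$ is meromorphic on $\mathbb C$, real on the real axis, and purely imaginary on the imaginary axis. Along a real period it has one simple pole, together with a simple zero exactly when $j=1$. Along an imaginary period the same holds with $j=3$. Counting changes of sign gives the following multipliers.

| Function | Real period | Imaginary period |
|---|---|---|
| $\sqrt{s_1}$ on $C_1$ | $-1$ | $+1$ |
| $\sqrt{s_2}$ on $C_2$ | $+1$ | $-1$ |
| $\sqrt{s_2+a}$ on $C_2$ | $-1$ | $+1$ |

Suppose that $H$ splits, and apply (F2). A first Chern class on $\mathbb C^2/(\Lambda_1\oplus\Lambda_2)$ is an alternating real form $\beta$, integral on the lattice and invariant under multiplication by $i$. Take the first argument of $\beta$ in the first factor and the second argument in the second factor. By the table, $\beta(\omega_0,i\omega_2)$ is odd and $\beta(i\omega_0,\omega_1)$ is even. Since

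$$\beta(i\omega_0,\omega_1)=-\beta(\omega_0,i\omega_1)=-r(a)\,\beta(\omega_0,i\omega_2),$$

we obtain $a\in\mathcal A$.

Conversely, let $r(a)=m/m'$, with $m$ even and $m'$ odd. The real dilation sending $\omega_0$ to $m'\omega_1$ sends $i\omega_0$ to $m\,i\omega_2$. It defines a real isogeny $C_1\to C_2$. Let $y\in\mathbb R(C_1)$ be the pullback of $s_2$.

By the table, $\sqrt y$ and $\sqrt{s_1(y+a)}$ are $\Lambda_1$-periodic. They are real on the real axis, so they belong to $\mathbb R(C_1)$. The product $y(y+1)(y+a)$ is also a square. Thus $y$ is a square, and both $y+1$ and $y+a$ have the square class of $s_1$.

Put $\delta=s_2-y\ne0$. For $\lambda\in\{1,a\}$,

$$s_2(y+\lambda)-y(s_2+\lambda)=\lambda\delta .$$

Divide by $\lambda\delta$ and apply (F1). As $\lambda>0$, we obtain $\big(s_1s_2\delta,\,-(s_2+\lambda)\delta\big)=0$. Adding these two relations and using (3a) gives $(s_1s_2\delta,s_2)=0$. Finally, $(-s_2,s_2)=0$, and $(-\delta,s_2)=0$ because $s_2-\delta=y$ is a square. Therefore $(s_1,s_2)=0$. □

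Each alternative has a consequence for the sign of $B$. Let $F=F_0(\theta)$, and let $O$ be the box

$$O=\{b=(s_1,s_2,\theta);\ 3<s_1,s_2<4,\ |\theta|<1\}.$$

Taking positive square roots for $t_1$, $t_2$, and $\sqrt{s_1}$, we view the elements of $F(\sqrt{s_1})$ as meromorphic functions on $O$. Each nonzero element is defined and nonzero on a dense open subset.

**Lemma 4.1.** If $a\notin\mathcal A$, then $H$ is a division algebra over $F$. Moreover, for every nonzero $c\in V$ with coordinates in $F$, the function $B(c)$ is positive on a nonempty open subset of $O$.

**Proof.** Expand in powers of $\theta$, with coefficients in $F_0$. By Theorem 4.1, $N$ has no nontrivial zero over $F_0$. If $c'\ne0$, then $N(c')$ is therefore nonzero and has twice the order of $c'$. This proves the first assertion.

It follows that $\theta N(c')$ has odd order and $c_0^2$ has even order, whenever they are nonzero. The leading term of $B(c)$ is thus either an odd power of $\theta$ with a nonzero coefficient, or an even power whose coefficient is a nonzero square. In both cases, $B(c)>0$ for general $(s_1,s_2)$ and small $\theta$ of a suitable sign. □

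Let $\Delta$ be the set of real points of $X$ with $3\le s_1,s_2\le4$. It is a disjoint union of four closed squares.

**Lemma 4.2.** If $a\in\mathcal A$, there is a polynomial mapping $c(s,t,\theta)$ with values in $V$ such that $B(c)<0$ whenever $(s,t)\in\Delta$ and $\theta\ne0$.

**Proof.** Over the coordinate ring of the smooth affine surface defined by (3a) and $s_1s_2\ne0$, the algebra $H$ is Azumaya. By Theorem 4.1 and (F3), it is the endomorphism algebra of a projective module of rank two.

The corresponding real bundle and its dual are topologically trivial over $\Delta$. By the Stone–Weierstrass theorem, each has an algebraic section without zeros on $\Delta$. The tensor product of these two sections is an element $z\in H$ with $N(z)=0$, which vanishes nowhere on $\Delta$. After multiplication by a power of $s_1s_2$, its coordinates are polynomials.

Write $z=z_++z_-$, with $z_+$ in the span of $1,IJ$ and $z_-$ in the span of $I,J$. On $\Delta$, the form $N$ is positive definite on the first span and negative definite on the second. Hence $N(z_+)=-N(z_-)>0$. The vector

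$$c=\big((1-\theta)z_++(1+\theta)z_-,\ 0\big) \tag{4}$$

satisfies $B(c)=-4\theta^2N(z_+)$. □

## 5. Study of Analytic Perturbations

All our destabilizing perturbations have the same form. We add $\epsilon$ to each component of $h$, subtract a vector $\Psi(\epsilon,x)$ from the five forms arising from (3b), and leave the auxiliary equations unchanged. For $\epsilon>0$, a feasible point then satisfies

$$\tau^2\ge4\epsilon,\qquad \tau^2\theta^2\ge\epsilon,\qquad |\theta|\le1,\qquad (s,t)\in\Delta,\qquad B(\Psi)\ge0. \tag{5}$$

The last inequality follows from $\tau^2Q(w)=\Psi$ and (2).

**Proof of Theorem 2.2(i) and (ii).** For (ii), take $c$ from Lemma 4.2, and put $\Psi=\epsilon\tau^dc(s,t,\theta)$. For large $d$, this is a polynomial in $(\epsilon,x)$. Conditions (5) are then contradictory.

For (i), apply formula (4) to $z=\sqrt{s_1}+I$. This gives a vector $c^\circ(s_1,\theta)$ with

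$$B(c^\circ)=-4\theta^2s_1. \tag{6}$$

Let $\psi:\mathbb R^3\to\mathbb R^5$ be smooth and compactly supported, with $\psi(\eta,s_1,\theta)=c^\circ(s_1,\theta)$ on $[-1,1]\times[3,4]\times[-1,1]$. Put

$$\Psi=\exp(-1/\epsilon)\,\psi(\epsilon/\tau,s_1,\theta),$$

extended by zero where $\tau=0$ or $\epsilon\le0$. On its support, $|\tau|$ is at least a constant times $\epsilon$. Each derivative in $(\epsilon,x)$ is therefore bounded by $\exp(-1/\epsilon)$ times a polynomial in $1/\epsilon$, so $\Psi$ is $C^\infty$. For $0<\epsilon\le4$, conditions (5) imply $|\epsilon/\tau|\le1$, and they contradict (6). □

**Proof of Theorem 2.2(iii).** Let $(g^\epsilon,h^\epsilon)$ be an analytic perturbation, and write $g^\epsilon=g+\epsilon G(\epsilon,x)$. We look for $x=\tau(1,\xi)$ with $\epsilon=\mu\tau^2$, where $\mu>0$ will be fixed and $\tau\downarrow0$. The equalities become

$$g(1,\xi)+\mu\,G(\mu\tau^2,\tau,\tau\xi)=0. \tag{7}$$

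We use only three properties of (7). It is analytic, it reduces to $g(1,\xi)=0$ at $\mu=\tau=0$, and its Taylor coefficients in $(\mu,\tau)$ are polynomials in $\xi$.

*Step 1: Reduction to five equations.* Since $w\mapsto dQ(w)$ is linear and injective over $F$, it has an $F$-linear left inverse $P:\operatorname{Hom}(W,V)\to W$. Let $\mathcal R\subset F$ be the real algebra generated by $s_i$, $t_i^{\pm1}$, $\theta$, and the entries of $P$. All its elements are defined on one dense open subset $O'$ of $O$, from which we exclude $\theta=0$.

Regard $b=(s_1,s_2,\theta)$ as a parameter. Let $\xi(b)$ be the solution of the unperturbed equations with $w=0$ and $t_i>0$. At this point, the Jacobian determinant of the auxiliary equations with respect to $t_1,t_2$ and the monomial unknowns is $\pm4t_1t_2$, a unit of $\mathcal R$. We eliminate these unknowns from (7) by the formal implicit function theorem. There remain five equations

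$$\widetilde Q(\mu,\tau,w)=0,\qquad \widetilde Q(0,0,w)=Q(w),$$

given by power series with coefficients in $\mathcal R$.

At $\mu=\tau=0$, we have $P(\partial_w\widetilde Q)=w$. Hence the equation $P(\partial_w\widetilde Q)=0$ has a unique formal solution $w^0(\mu,\tau)$ without constant term, and its coefficients lie in $\mathcal R$. Expand

$$\widetilde Q(\mu,\tau,w^0+w)=c(\mu,\tau)+L(\mu,\tau)w+T(\mu,\tau,w),$$

where $T$ has order at least two in $w$. Then $P(L)=0$ and $T(0,0,w)=Q(w)$, while $c$ and $L$ have no constant term.

For each $b\in O'$, the analytic implicit function theorem applies to the same equations. By uniqueness, the formal series evaluated at $b$ converge and represent the analytic solutions.

*Step 2: The leading terms.* If $c$ is the zero series, then $w^0$ solves the equations for every $b\in O'$, and we go to Step 4.

Otherwise, order the monomials $\tau^i\mu^j$ lexicographically by $(i,j)$, and let $\operatorname{ord}$ denote the least exponent occurring in a series. Put

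$$(\gamma_1,\gamma_2)=\min\{\tfrac12\operatorname{ord}c,\ \operatorname{ord}L\}\ne(0,0),\qquad \rho=\tau^{\gamma_1}\mu^{\gamma_2}.$$

Let $c^*$ be the coefficient of $\rho^2$ in $c$, and $L^*$ the coefficient of $\rho$ in $L$, taken to be zero if the monomial does not occur. Their entries lie in $\mathcal R$, they are not both zero, and $P(L^*)=0$.

Fix $b\in O'$, and let first $\tau\downarrow0$ and then $\mu\downarrow0$. In this iterated limit, $\rho\to0$, $c/\rho^2\to c^*$, and $L/\rho\to L^*$. Therefore

$$\rho^{-2}\,\widetilde Q(\mu,\tau,w^0+\rho w)\longrightarrow M_b(w)=Q(w)+L^*w+c^* \tag{8}$$

in the $C^1$ norm on every ball.

*Step 3: Choice of $b$.* We claim that $M_b$ has a persistent zero for some $b\in O'$. At each $b$, the real algebra $H$ is split because $s_1>0$, so Lemma 3.2 is available.

If $L^*=0$, then $c^*\ne0$. Lemma 4.1 provides $b$ with $B(c^*)>0$, and case (a) applies.

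If $L^*$ is not degenerate over $F(\sqrt{s_1})$, it is not degenerate at a general $b$, and case (c) applies.

In the remaining case, $L^*$ is nonzero and degenerate. It is not a translation term, since $P(L^*)=0$. Lemma 3.1 gives $f\ne0$ and a nonzero vector $\hat c$ over $F$. By Lemma 4.1, $B(\hat c)>0$ on a nonempty open set. At a general point of this set, case (b) applies.

*Step 4: Conclusion.* Fix $b$ as above. For every sufficiently small $\mu>0$, equation (7) has a solution $\xi$ for all sufficiently small $\tau>0$. This follows from (8) and Step 3, or directly if $c=0$. The solution is as close to $\xi(b)$ as we wish, provided that $\mu$ and then $\tau$ are small enough.

The inequalities (3c) are strict at $\xi(b)$, and

$$\tau^{-2}h^\epsilon(x)=h(1,\xi)+O(\mu).$$

We can thus fix $\mu$ so that $x=\tau(1,\xi)$ is feasible for all small $\tau>0$. Since $\tau=(\epsilon/\mu)^{1/2}$, this proves (1) with $k=2$. □

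**Proof of Corollary 2.1.** If $a\notin\mathcal A$, keep the first coordinate equal to $a$ and apply Theorem 2.2(iii).

If $a\in\mathcal A$, use the polynomial perturbation constructed for this value of $a$. Suppose that it has feasible points $(a^\epsilon,x^\epsilon)$ within distance $O(\epsilon^{1/2})$ of $(a,0)$. As in (5), $B(c(s,t,\theta))\ge0$ at these points. The inequality $\tau^2\theta^2\ge\epsilon$ keeps $\theta$ away from zero. A limit point of $(s,t,\theta)$ then contradicts Lemma 4.2.

Finally, a definable subset of a line is a finite union of points and intervals, and $(1,\infty)\setminus\mathcal A$ is not. □

## 6. Study of Finitely Differentiable Perturbations

**Proof of Theorem 2.3.** We first prove stability. For a $C^{l+1}$ perturbation, the change in the equalities is $\epsilon G(\epsilon,x)$, with $G$ of class $C^l$. Let $G_0$ be the Taylor polynomial of $G$ of degree $l$ at the origin.

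Consider (7) with $G_0$ in place of $G$, and with $\tau^le$ added to the five equations arising from (3b). This system has the three properties listed after (7), so Steps 1 to 3 apply to it. At $\mu=0$, we have $\widetilde Q=Q+\tau^le$, and hence $c(0,\tau)=\tau^le$. Thus $c\ne0$ and $2\gamma_1\le l$. For fixed $\mu$, it follows that

$$\tau^l=O(\rho^2). \tag{9}$$

Replacing $G_0$ by $G$ changes the equations by $o(\tau^l)$ in the $C^1$ norm on bounded sets of $\xi$. By the implicit function theorem, it changes $\widetilde Q$ by $o(\tau^l)$ in the $C^1$ norm on a fixed neighborhood of $w=0$. In view of (9), the limit (8) is unaffected, and Step 4 proves $(2,l+1)$-stability.

To disprove $(2,l)$-stability, use a perturbation of the form described at the start of Section 5, with

$$\Psi=\epsilon\,|\tau|^{l-1/2}\,\psi(\epsilon/\tau,s_1,\theta),$$

extended by zero where $\tau=0$. This function depends only on $\epsilon$ and the three coordinates $\tau,\tau s_1,\tau\theta$ of $x$. In these four variables, it is positively homogeneous of degree $l+1/2$ and smooth away from the origin. It is therefore of class $C^l$.

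Suppose that there are feasible points $x=O(\epsilon^{1/2})$. The first four conditions of (5) still hold. Thus $|\tau|$ is comparable to $\epsilon^{1/2}$, and $\theta$ stays away from zero. For small $\epsilon$, the five equations give

$$\frac{\tau^2Q(w)}{\epsilon\,|\tau|^{l-1/2}}=c^\circ(s_1,\theta)+O(\epsilon^{1/4}).$$

By (6), $B$ is negative on the right-hand side for small $\epsilon$. This contradicts (2). □

**Remark 6.1.** The degrees of the perturbations in Theorem 2.2(ii) are necessarily unbounded. For each $d$, the values $a>1$ at which some polynomial perturbation of degree at most $d$ violates (1) with $k=2$ form a semialgebraic set. This set lies in $\mathcal A$, so it is finite.

**Remark 6.2.** Corollary 2.1 concerns analytic perturbations. We do not know whether the $(2,l)$-stable points of a polynomial system always form a semialgebraic set when $l$ is finite or $\infty$. Nor do we know whether, for polynomial data, the loss of exponent in Theorem 2.1 can be avoided.
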